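# Sharp Thresholds for Sparsity Recovery in High Dimensional Copula Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations are needed to identify the $s$ discriminant features among $d$ in the Gaussian copula discriminant model. For signal strength $a$, the theory of Han, Zhao and Liu (2013) requires $n\gg s^2\log d/a^2$, an irrepresentable condition and tail conditions on the margins. We give a rank-based selector that needs neither condition. When the class separation is bounded, the latent eigenvalues are bounded below and $s^2\log d=o(n)$, it succeeds with $(1+\epsilon)\,8(\sqrt{\log d}+\sqrt{\log s})^2/(a^2V_L)$ observations. Here $V_L$ is the residual variance of logistic regression. A lower bound shows that this constant is exact in the limit of strong correlation. For Gaussian data, and for copula data with a bounded spectrum, the exact constant involves the least squares residual variance instead. Unknown margins are therefore free when the spectrum is bounded. In the worst case they divide the effective sample size by Efron's relative efficiency of logistic regression, which is exponentially small in the squared class separation.

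**Keywords:** high dimensional statistics, Gaussian copula, discriminant analysis, variable selection, sharp threshold, rank-based statistics

## 1. Introduction

Linear discriminant analysis (LDA) remains usable in high dimensions when its discriminant direction is sparse. The semiparametric model of Lin and Jeon (2003) frees LDA from the assumption of normal margins. This paper asks how much that freedom costs in variable selection.

We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)$, where $Y$ is uniform on $\{-1,1\}$ and
$$Z:=(f_1(X_1),\dots,f_d(X_d))^\top=Y\mu+W,\qquad W\sim\mathcal N(0,\Sigma).\tag{1}$$
The noise $W$ is independent of $Y$, $\Sigma$ is an unknown correlation matrix, and the $f_j$ are unknown strictly increasing functions. The Bayes rule is the sign of $Z^\top\beta^*$, where $\beta^*=2\Sigma^{-1}\mu$. The goal is to recover $S=\operatorname{supp}(\beta^*)$, which has at most $s$ elements. Write $\beta_{\min}=\min_{j\in S}|\beta_j^*|$, and let $\Delta=(\beta^{*\top}\Sigma\beta^*)^{1/2}$ be the Mahalanobis distance between the classes.

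Han, Zhao and Liu (2013, Theorem 11 and Corollary 13) prove that their method, CODA, recovers $S$ when the smallest coefficient is much larger than $s\sqrt{\log d/n}$. They assume an irrepresentable condition and sub-Gaussian margins. Mai and Zou (2015) allow arbitrary margins, but need $s^2\log d\ll n^{1/3}$. Jiang and Leng (2016) and Cai and Zhang (2021) study rules based on constrained $\ell_1$ minimization in copula models. For Gaussian data, Kolar and Liu (2015) obtain the optimal order of the sample size, without its leading constant.

Recent work suggests that unknown margins cost nothing. Zhao (2026) shows that, for a single population, normal-score correlations agree with the latent sample correlations up to a second order error. For the unlabelled version of (1), Zhang et al. (2026) obtain the Gaussian order of excess risk, assuming a bounded spectrum and $s^2\log d=o(n)$. To our knowledge, no earlier work finds the leading constant for sparsity recovery in model (1), or decides whether it equals the Gaussian one.

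We address both questions. Suppose that $\Delta\le D$, $\lambda_{\min}(\Sigma)\ge\kappa$ and $\lambda_{\min}(\Sigma)\beta_{\min}^2\ge a^2$. With $\xi\sim\mathcal N(0,1)$, define
$$V_L(\Delta)=e^{-\Delta^2/8}\,\mathbb E\operatorname{sech}(\Delta\xi/2),\qquad V_G(\Delta)=\frac4{4+\Delta^2},$$
$$n_L=\frac{8(\sqrt{\log d}+\sqrt{\log s})^2}{a^2V_L(D)},\qquad n_G=\frac{8(\sqrt{\log d}+\sqrt{\log s})^2}{a^2V_G(D)}.\tag{2}$$
Under the growth conditions of Section 4, we prove three results.

1. With arbitrary margins, $(1+\epsilon)n_L$ observations suffice and $(1-\epsilon)e^{-\kappa D^2}n_L$ do not.
2. With Gaussian margins, or with arbitrary margins and bounded $\lambda_{\max}(\Sigma)$, the threshold is exactly $n_G$. This holds up to nearly linear sparsity.
3. A polynomial time selector attains both upper bounds throughout the sparsity range of the CODA theory.

The ratio $n_G/n_L=V_L(D)/V_G(D)$ is the efficiency of logistic regression relative to LDA computed by Efron (1975). It is about $0.90$ at $D=2$ and $0.64$ at $D=3$, and it is at most $(1+D^2/4)e^{-D^2/8}$.

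Several ideas are borrowed. The factor $\sqrt{\log d}+\sqrt{\log s}$ is familiar from the Gaussian sequence model (Butucea et al., 2018). Our test directions are group versions of the debiasing directions of Zhang and Zhang (2014) and Javanmard and Montanari (2014). We use orthogonal scores as in Chernozhukov et al. (2018), separate subsamples for separate nuisance estimates as in Newey and Robins (2018), and Gaussian linearization of a link function as in Brillinger (1982).

Section 2 treats the two residuals behind (2) and the estimation of the transformations. Section 3 defines the selectors, Section 4 states the results, and Section 5 discusses what remains open. The longer proofs are in the appendices.

## 2. Background

For a positive semidefinite matrix $\Gamma$, let $\|x\|_\Gamma^2=x^\top\Gamma x$. For matrices, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_\infty$ is the largest absolute row sum. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. The letter $M$ and the symbol $\lesssim$ denote constants that do not depend on $(n,d,s,a)$ or on the particular law. Unless stated otherwise, $\mathbb E$ and $\operatorname{Var}$ refer to a fresh observation, with all fitted quantities held fixed.

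### 2.1 Two Residuals

Put
$$\theta=\beta^*/2,\quad \rho=\Delta/2,\quad t=\theta^\top Z,\quad C=\mathbb EZZ^\top=\Sigma+\mu\mu^\top,\quad b=C^{-1}\mu=V_G(\Delta)\theta .$$
Then $|\mu_j|\le\rho$, $\|b\|_C^2=1-V_G(\Delta)$, $\|x^\top Z\|_{\psi_2}\lesssim\|x\|_C$ and $\mathbb E(Y\mid X)=\tanh t$. The least squares and logistic residuals are
$$R_G=Y-b^\top Z=V_G(\Delta)(Y-\theta^\top W),\qquad R_L=Y-\tanh t .$$

**Lemma 1** *Let $(R,V)$ be $(R_G,V_G(\Delta))$ or $(R_L,V_L(\Delta))$. Then $\mathbb E[ZR]=0$, $\mathbb ER^2=V$, and $\mathbb E[(w^\top Z)^2R^2]\le V\|w\|_C^2$ for all $w$. Moreover, $-V_L\le dV_L/d(\rho^2)\le0$.*

**Proof** The case $\rho=0$ is immediate, so let $\rho>0$. Both residuals are orthogonal to $Z$ by construction, and $\mathbb ER_G^2=1-\|b\|_C^2$. The variable $t/\rho$ has density $e^{-\rho^2/2}\cosh(\rho z)$ with respect to $\mathcal N(0,1)$. Hence $\mathbb ER_L^2=\mathbb E\operatorname{sech}^2t=V_L$.

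Write $w=c\theta+w'$ with $w'^\top\mu=0$. Then $w'^\top Z$ is centered and independent of $(Y,t)$, so it suffices to show that $\mathbb E[t^2R^2]\le V\,\mathbb Et^2$. For $R_L$ this is Chebyshev's association inequality, because $\operatorname{sech}^2t$ decreases in $t^2$. For $R_G$, write $Yt=\rho^2+\rho\xi$ and $YR_G=V_G(1-\rho\xi)$. This gives
$$\mathbb E[t^2R_G^2]=V_G^2\rho^2(1+\rho^4)\le\rho^2=V_G\,\mathbb Et^2 .$$

Finally let $\varphi=\operatorname{sech}^2$, so that $V_L=\mathbb E\varphi(\rho^2+\rho\xi)$. Its derivative in $\rho^2$ is
$$\mathbb E(\varphi'+\varphi''/2)(Yt)=-2\,\mathbb E[\varphi(t)\tanh(t)R_L]-\mathbb E\varphi(t)^2=-\mathbb E\varphi(t)^2,$$
which lies in $[-V_L,0]$. ∎

### 2.2 Estimation of the Transformation Functions

Fix $\omega\in(0,1/2)$ and an integer $J$. Split the sample into batches $1,\dots,J+3$ of size $m=\lfloor\omega n/(J+3)\rfloor$, and a main batch $0$ of size $N\ge(1-\omega)n$. Let $P_l$ denote the average over batch $l$. For a large constant $M_0$, put
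$$\alpha=M_0\log d/m .$$

On batch 1, compute Kendall's tau between the label and feature $j$:
$$\widehat\tau_j=\binom m2^{-1}\sum_{i<i'}\tfrac12(y_i-y_{i'})\operatorname{sign}(x_{ij}-x_{i'j}).$$
Its mean is $\Phi(\sqrt2\mu_j)-1/2$. Let $\widehat\mu_j$ minimize $|\Phi(\sqrt2x)-1/2-\widehat\tau_j|$ over $|x|\le D/2$. Let $\widetilde F_j$ be the empirical distribution function of feature $j$ in batch 1, with the classes pooled, clipped to $[\alpha,1-\alpha]$. With $\Psi_x(z)=\{\Phi(z-x)+\Phi(z+x)\}/2$, define
$$U_j^0=\Psi_{\widehat\mu_j}^{-1}(\widetilde F_j(X_j)),\qquad U_j=U_j^0-P_2U_j^0,\qquad e_j=U_j-Z_j .$$
The scores $U_j$ depend on the features only through their ranks. Given the fitted quantities, $e_j$ is a function of $Z_j$ alone.

**Theorem 2** *Suppose that $\|\mu\|_\infty\le D/2$, $d\to\infty$, $\log n=O(\log d)$ and $\alpha\to0$. With probability tending to one, for all $j$, all $p\ge2$ and all $\|x\|_C\le1$,*
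$$\mathbb E|e_j|^p\le(M\sqrt p)^p\alpha,\qquad \mathbb E|e_j\,x^\top Z|^p\le(Mp)^p\alpha .\tag{3}$$
*Moreover, $\sum_j\pi_j\operatorname{Var}(e_j)=o_P(\alpha)$ for any deterministic weights $\pi_j\ge0$ with $\sum_j\pi_j\lesssim1$.*

When the $f_j$ are known to be affine, we instead take $U_j^0=X_j/\widehat\sigma_j$, where $\widehat\sigma_j$ is the pooled within-class standard deviation in batch 1. Then
$$U_j=(1+c_j)(Z_j-P_2Z_j),\qquad \max_j(|c_j|+|P_2Z_j|)\lesssim\sqrt\alpha\tag{4}$$
with probability tending to one, by chi-square and Gaussian tail bounds. So (3) holds in this case too.

## 3. Methods

### 3.1 A Least Squares Form of the Logistic Score

On batch 3, compute $\widehat\Gamma=P_3UU^\top$ and the lasso
$$\widehat b\in\operatorname*{argmin}_x\ \tfrac12P_3(Y-x^\top U)^2+M_1\sqrt\alpha\,\|x\|_1 .\tag{5}$$
Define $\widehat\Delta\ge0$ by $V_G(\widehat\Delta)=1-\|\widehat b\|_{\widehat\Gamma}^2$, and put $\widehat\theta=\widehat b/V_G(\widehat\Delta)$. The method has two versions, which differ in the working response $\widetilde Y$.

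- **Linear version:** $\widehat V=V_G(\widehat\Delta)$ and $\widetilde Y=Y$.
- **Logistic version:** $\widehat V=V_L(\widehat\Delta)$ and $\widetilde Y=Y-\tanh(\widehat\theta^\top U)+\widehat V\,\widehat\theta^\top U$.

In both versions, set
$$\gamma^0=\widehat V\widehat\theta,\qquad g_l(\vartheta)=P_l\big[U(\widetilde Y-U^\top\vartheta)\big].$$
The logistic response is designed so that its linear regression on $U$ has coefficients near $V_L\theta$ and residual near $R_L$. Unlike $R_G$, the residual $R_L$ is orthogonal to every function of $X$, including the errors $e_j$.

### 3.2 Selection by Score Tests

For $v\in\{0,\pm1\}^d$ and $\lambda>0$, define the test direction
$$w(v,\lambda)\in\operatorname*{argmin}_w\ \tfrac12\|w\|_{\widehat\Gamma}^2-v^\top w+\lambda\|w\|_1 .\tag{6}$$
For a candidate set $T$ with $|T|\le s$, start from $\vartheta_0=0$. Take $J$ Newton steps on fresh batches, keeping the coordinates outside $T$ at zero:
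$$(\vartheta_l)_T=(\vartheta_{l-1})_T+\widehat\Gamma_{TT}^{-1}\,g_{l+3}(\vartheta_{l-1})_T,\qquad \widehat\gamma^{(T)}=\vartheta_J .$$
Let $g=g_0(\widehat\gamma^{(T)})$. We *accept* $T$ if both of the following tests hold for every set $A$ disjoint from $T$ with $1\le k:=|A|\le s$.

- **Coarse test.** For all $w$ supported in $T\cup A$ with $(\widehat\Gamma w)_T=0$,
$$w^\top g\le M_2\sqrt{k\alpha}\,\|w\|_{\widehat\Gamma}.\tag{7}$$
- **Fine test.** For all $v\in\{0,\pm1\}^d$ with support $A$, and $w=w(v,\lambda_0\sqrt{k/s})$,
$$w^\top g\le\big(\widehat V^{1/2}\|w\|_{\widehat\Gamma}+\omega\sqrt k\big)\sqrt{2k\log d/N}.\tag{8}$$

The selector $\widehat S$ is an accepted set of smallest size. If some step is undefined, it returns the empty set.

The direction in (8) does not depend on $T$. For this reason the main noise term for a group of missed features needs a union bound only over subsets of $S$, which produces the term $\sqrt{\log s}$ in (2).

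### 3.3 Algorithms and Computational Cost

Computing $\widehat S$ requires a search over subsets. The following selector needs only ranks and $d+1$ convex quadratic programs. Let $w_j$ solve (6) with $v$ the $j$th coordinate vector and $\lambda=\lambda_0/s$. Define
$$\widetilde\gamma_j=\gamma_j^0+w_j^\top g_0(\gamma^0),\qquad \widetilde S=\Big\{j:|\widetilde\gamma_j|>\big(\widehat V^{1/2}\|w_j\|_{\widehat\Gamma}+\omega\big)\sqrt{2\log d/N}\Big\}.$$
Neither selector uses the signal strength $a$.

## 4. Theoretical Properties

Fix $D>0$ and $0<\kappa<1<K$. The quantities $d,s,a$ may vary with $n$. Throughout, $d\to\infty$ and $2\le s\le d/2$.

**Definition 3 (Model Classes)** *The class $\mathcal P$ consists of all laws (1) with*
$$|S|\le s,\qquad\Delta\le D,\qquad\lambda_{\min}(\Sigma)\ge\kappa,\qquad\lambda_{\min}(\Sigma)\beta_{\min}^2\ge a^2 .$$
*The subclass $\mathcal P_K$ requires $\lambda_{\max}(\Sigma)\le K$. The subclass $\mathcal P_{\rm aff}$ requires every $f_j$ to be affine, so it is the Gaussian LDA model.*

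**Theorem 4 (Sparsity Recovery)** *Fix $\epsilon>0$ and $\nu\in(0,1]$, and suppose that $\log n=O(\log d)$. There are fixed tuning constants $\omega,J,M_0,M_1,M_2,\lambda_0$ for which the following statements hold.*

*(i) If $s^2\log d=o(n)$ and $n\ge(1+\epsilon)n_L$, the logistic version satisfies $\sup_{\mathcal P}\mathbb P(\widehat S\ne S)\to0$.*

*(ii) If $s^{1+\nu}\log d=o(n)$ and $n\ge(1+\epsilon)n_G$, the linear version satisfies $\sup_{\mathcal P_K}\mathbb P(\widehat S\ne S)\to0$. With the scores (4), the same holds over $\mathcal P_{\rm aff}$.*

The next theorem applies to all selectors $\check S$, whether or not they are based on ranks.

**Theorem 5 (Impossibility)** *Fix $\epsilon\in(0,1)$ and suppose that $sa^2\to0$.*

*(i) If $n\le(1-\epsilon)e^{-\kappa D^2}n_L$, then $\inf_{\check S}\sup_{\mathcal P}\mathbb P(\check S\ne S)\to1$.*

*(ii) If $n\le(1-\epsilon)n_G$, then $\inf_{\check S}\sup_{\mathcal P_K\cap\mathcal P_{\rm aff}}\mathbb P(\check S\ne S)\to1$.*

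**Corollary 6 (Sharp Thresholds)** *Fix $\epsilon\in(0,1)$ and suppose that $a\ge d^{-c}$ for some constant $c$.*

*(i) Suppose that $sa\to0$ and $\kappa\le\epsilon/D^2$. The minimax error probability over $\mathcal P$ tends to $0$ if $n\ge(1+\epsilon)n_L$, and to $1$ if $n\le(1-\epsilon)n_L$.*

*(ii) Suppose that $s^{1+\nu}a^2\to0$ for some $\nu>0$. For every $\kappa$, the same conclusion holds over $\mathcal P_K$ and over $\mathcal P_{\rm aff}$, with $n_G$ in place of $n_L$.*

**Proof** For the upper bounds, discard surplus observations. Then $n\asymp\log d/a^2$, and the conditions of Theorem 4 hold. The lower bounds follow from Theorem 5 and $e^{-\epsilon}>1-\epsilon$. ∎

**Remark 7** *The classes $\mathcal P$ and $\mathcal P_{\rm aff}$ allow the same pairs $(\mu,\Sigma)$, so the gap between $n_L$ and $n_G$ is caused by the margins alone. In the hardest laws of Appendix C, all features share a factor that separates the classes. Each feature then predicts $Y$, and a small bend in $f_j$ imitates the predictable part of a class shift in feature $j$. Only the logistic residual is left to reveal the shift. A bounded spectrum prevents this, because it forces $\|\mu\|_2\lesssim1$.*

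**Theorem 8 (Polynomial Time Recovery)** *If $s^3\log d=o(n)$, both parts of Theorem 4 hold with $\widetilde S$ in place of $\widehat S$. Moreover, with probability tending to one, $\|\widetilde\gamma-c\beta^*\|_\infty\lesssim\sqrt{\log d/n}$ for a scalar $c>0$ bounded away from zero.*

**Remark 9** *Han, Zhao and Liu (2013) work with $\beta^{**}=2b$ and require $n\gg s^2\log d/(\beta^{**}_{\min})^2$. Since $\|b\|_C\le1$ and they bound $\lambda_{\min}(C_{SS})$ below, this forces $s^3\log d=o(n)$. Thus Theorem 8 covers their whole sparsity range, and on $\mathcal P$ it lowers their sample size by a factor of order at least $s^2$.*

Their design conditions and ours are not nested. They assume irrepresentability, while we bound $\Delta$ and $\lambda_{\min}(\Sigma)$. For completeness, we show that the factor $s$ and the tail conditions can also be removed under their design conditions, stated here on the unit variance scale.

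**Proposition 10** *Suppose that $|S|\le s$, $\|\mu\|_\infty\le D/2$, $\|C_{SS}^{-1}\|_\infty\le D_{\max}$ and $\|C_{S^cS}C_{SS}^{-1}\|_\infty\le\psi<1$, with $D_{\max}$ and $\psi$ fixed. Suppose also that $\log n=O(\log d)$ and $s^2\log d=o(n)$. For large enough $M_1$ and $M$, the lasso (5) has support $S$ with probability tending to one whenever $\beta^{**}_{\min}\ge M\sqrt{\log d/n}$.*

## 5. Discussions

For variable selection, the copula model matches LDA when the spectrum is bounded. In the worst case it has only the efficiency of logistic regression. Three questions remain open.

- For a fixed $\kappa$, our two bounds over $\mathcal P$ differ by the factor $e^{\kappa D^2}$. The constant in $n_L$ is the smallest one valid for all $\kappa$, but we do not determine the best constant for each $\kappa$.
- Beyond $s^3\log d=o(n)$, our selector uses exhaustive search. We do not know whether this is necessary.
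- Han, Zhao and Liu (2013) also require each $f_j$ to preserve the class means and variances. Our upper bounds and Theorem 5(ii) apply to that submodel. The transformations used for Theorem 5(i) lie outside it, so its threshold for an unbounded spectrum is not determined here.

## Appendix A. Proof of Theorem 2

We use two standard inequalities for averages of $m$ independent copies (Boucheron et al., 2013, Theorems 2.10 and 12.5). Each bound holds with probability at least $1-e^{-x}$.

- *Bernstein.* If $\mathbb E|\zeta|^p\le\frac{p!}2\sigma^2c^{p-2}$ for all integers $p\ge2$, the centered average of $\zeta$ is at most $\sigma\sqrt{2x/m}+cx/m$.
- *Talagrand–Bousquet.* Consider a separable class of functions bounded by $c$, with variances at most $\sigma^2$. The supremum $\Xi$ of their absolute centered averages satisfies $\Xi\lesssim\mathbb E\Xi+\sigma\sqrt{x/m}+cx/m$.

Hoeffding's inequality for U-statistics gives $\mathbb P(|\widehat\mu_j-\mu_j|>x)\le2e^{-mx^2/M}$. Thus $\max_j|\widehat\mu_j-\mu_j|\lesssim\sqrt\alpha$ with probability tending to one, and each mean squared error is $O(1/m)$.

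Fix $j$ and let $Q=\Psi_{\mu_j}^{-1}$. Let $\widehat G$ be the empirical distribution function of the uniform variables $\Psi_{\mu_j}(Z_j)$ in batch 1, and let $\widetilde G$ be its clipped version. Coupling $Yx+\xi$ with $Yx'+\xi$ shows that $|\Psi_x^{-1}-\Psi_{x'}^{-1}|\le|x-x'|$. Hence, at $Z_j=Q(u)$,
$$|U_j^0-Z_j|\le|\widehat\mu_j-\mu_j|+|r(u)|,\qquad r(u):=Q(\widetilde G(u))-Q(u).$$
By symmetry it suffices to consider $u\le1/2$. Put $\ell(u)=\sqrt{\log(1/u)}$. The Gaussian Mills bounds give
$$1+|Q(u)|\asymp\ell(u),\qquad Q'(u)\lesssim\frac1{u\,\ell(u)}\qquad(0<u\le3/4).$$

Apply Chernoff's bound at the points $1.1^i\alpha$ and use monotonicity between them. For large $M_0$, with probability $1-O(d^{-2})$ we have $|\widehat G(u)-u|\le u/2$ on $[\alpha,1/2]$. On this event,
$$\ell(u)|r(u)|\lesssim\begin{cases}|\widehat G(u)-u|/u\le1/2,&\alpha\le u\le1/2,\\ \log(2\alpha/u),&u<\alpha .\end{cases}\tag{9}$$
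The second case follows from $0\le r(u)\le\int_u^{2\alpha}Q'\lesssim\ell(u)-\ell(2\alpha)$. It also gives $|r(u)|\lesssim\sqrt{\log(2\alpha/u)}$ for $u<\alpha$.

Let $\Xi^2=\int_\alpha^{1/2}(\widehat G(u)-u)^2u^{-2}\,du$. Its mean is at most $\log(1/\alpha)/m\lesssim\alpha$. By duality, $\Xi$ is the supremum of the centered averages of the functions
$$z\mapsto\int_\alpha^{1/2}\mathbf 1\{z\le u\}\,\chi(u)u^{-1}du,\qquad\|\chi\|_{L^2}\le1 .$$
These functions are bounded by $\alpha^{-1/2}$, and Hardy's inequality bounds their $L^2$ norms by $2$. The Talagrand–Bousquet inequality gives $\Xi^2\lesssim\alpha$ with probability $1-d^{-2}$. Integrating (9), we obtain
$$\int_0^{1/2}|r|^p\le(M\sqrt p)^p\alpha,\qquad\int_0^{1/2}|\ell r|^p\le(Mp)^p\alpha .$$

For $\|x\|_C\le1$, regressing $x^\top W$ on $W_j$ gives $|x^\top Z|\lesssim1+|Z_j|+|\xi|$, with $\xi$ standard normal and independent of $Z_j$. A union bound over $j$ now proves (3) for $U_j^0-Z_j$. Bernstein's inequality then gives $\max_j|P_2U_j^0|\lesssim\sqrt\alpha$, so (3) holds for $e_j$.

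Centering does not change $\operatorname{Var}(e_j)$. By (9), the expectation of $\operatorname{Var}(e_j)$ over batch 1, restricted to the Chernoff event, is at most a constant times
$$\frac1m+\frac1m\int_\alpha^{1/2}\frac{du}{u\,\ell(u)^2}+\frac\alpha{\ell(\alpha)^2}\lesssim\frac{\log\log n}m+\frac\alpha{\log(1/\alpha)}=o(\alpha).$$
Markov's inequality proves the last claim. ∎

## Appendix B. Proof of Theorem 4

It suffices to argue along an arbitrary sequence of laws in the class. Take $J=1+\lceil1/\nu\rceil$, with $\nu=1$ in part (i). The other constants are chosen in the order $\omega,M_0,M_1,M_2,\lambda_0$, with $\lambda_0\le1$. Implied constants never depend on $\lambda_0$, although $o(1)$ terms may. Let $(R,V)$ be the pair in Lemma 1 that corresponds to the version in use. Put
$$\Gamma=\mathbb EUU^\top,\qquad\eta=\sqrt{s\alpha}\to0,\qquad[x]=\|x\|_C+\|x\|_1/\sqrt s,\qquad\|r\|_*=\sup_{[x]\le1}r^\top x .$$
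Note that $[x]\lesssim\|x\|_1$ for all $x$, and that $[x]\asymp\|x\|_C$ for $2s$-sparse $x$.

We work on an event $\mathcal E$ of probability tending to one, which we shrink finitely many times. It includes (3). By (3) and Bernstein's inequality, it may also include
$$\|(P_l-\mathbb E)eZ^\top\|_{\max}+\|(P_l-\mathbb E)ee^\top\|_{\max}\lesssim\alpha\qquad(l\ne1,2).\tag{10}$$

For $1\le k\le s$, say that a bound holds *at level $k$* if the probability that $\mathcal E$ occurs and the bound fails is $O(d^{-10k})$. A family with at most $d^{6k}$ bounds at each level $k$ holds simultaneously with probability tending to one.

If the function $\zeta$ does not depend on batch $l$, Bernstein's inequality gives two bounds at level $k$:
$$|(P_l-\mathbb E)\zeta|\lesssim\|\zeta\|_{\psi_1}\sqrt{k\alpha},\tag{11}$$
$$|(P_l-\mathbb E)\zeta|=o(\sqrt{k\alpha})\quad\text{if }\|\zeta\|_{\psi_1}\lesssim1\text{ and }\mathbb E|\zeta|=o(1).\tag{12}$$
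For (12), use $\mathbb E|\zeta|^p\le(\mathbb E|\zeta|\cdot\mathbb E|\zeta|^{2p-1})^{1/2}$ and $k\alpha\to0$.

We need four lemmas. They control the pilot estimates, the score, the Newton steps and the test directions.

**Lemma 11** *On $\mathcal E$, for $\Gamma'\in\{\Gamma,\widehat\Gamma\}$ and all $x,x'$,*
$$\big|\|x\|_{\Gamma'}-\|x\|_C\big|\lesssim\eta[x],\qquad|x^\top(\Gamma'-C)x'|\lesssim\eta[x][x'] .\tag{13}$$
*Moreover, $[\widehat b-b]+[\widehat\theta-\theta]+|\widehat V-V|\lesssim\eta$.*

**Proof** Let $\mathbf A$ have $m$ independent isotropic rows with bounded sub-Gaussian norm, and let $\mathcal T$ be a bounded set. Liaw et al. (2017, Theorem 1.4) show that, with probability at least $1-e^{-u^2}$,
$$\sup_{z\in\mathcal T}\big|\|\mathbf Az\|_2-\sqrt m\|z\|_2\big|\lesssim\operatorname{width}(\mathcal T)+u\operatorname{rad}(\mathcal T).$$
Apply this to the rows $C^{-1/2}Z$ and $\mathcal T=C^{1/2}\{x:[x]\le1\}$. This set has radius at most $1$ and Gaussian width $O(\sqrt{s\log d})$. We obtain the first bound in (13) for the matrix $P_3ZZ^\top$. By (3) and (10), the population and empirical $L^2$ norms of $x^\top e$ are $O(\sqrt\alpha\|x\|_1)$. This proves the first bound for $\Gamma$ and $\widehat\Gamma$. Polarization gives the second.

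Bernstein's inequality for $Z_jR_G$ and the Cauchy–Schwarz inequality for $e_jR_G$ give
$$\|P_3UR_G\|_\infty\lesssim\sqrt\alpha .\tag{14}$$
Let $x=\widehat b-b$ and $\lambda=M_1\sqrt\alpha$, with $M_1$ so large that $\lambda\ge2\|P_3UR_G\|_\infty$. Since $Y-b^\top U=R_G-b^\top e$, comparing the objective (5) at $\widehat b$ and at $b$ yields
$$\tfrac14\|x\|_{\widehat\Gamma}^2+\tfrac\lambda2\|x\|_1\le2\lambda\|x_S\|_1+P_3(b^\top e)^2\lesssim\eta\|x\|_C+\eta^2 .$$
Hence $[x]\lesssim\|x\|_C+\eta$, and then (13) gives $[x]\lesssim\eta$. It follows that $|V_G(\widehat\Delta)-V_G(\Delta)|\lesssim\eta$. The remaining bounds follow from $V_G(\Delta)\ge V_G(D)$ and Lemma 1. ∎

In particular, the norms $[\cdot]$, $\|\cdot\|_C$, $\|\cdot\|_\Gamma$ and $\|\cdot\|_{\widehat\Gamma}$ are equivalent on $2s$-sparse vectors.

The next lemma is the main step. It says that, to first order, estimating the transformations only rescales the nonzero coefficients.

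**Lemma 12** *Let $\Lambda$ satisfy $\Lambda\sqrt\alpha\to0$ in the linear version, and $\Lambda\eta\to0$ in the logistic version. There is a vector $\gamma$, determined by the law and batches 1–3, such that on $\mathcal E$*
$$\gamma_j=\{\bar c+O(\sqrt\alpha)\}\theta_j\ \text{ for all }j,\qquad\bar c=V+O(\eta),\qquad[\gamma^0-\gamma]\lesssim\eta .\tag{15}$$
*Let $l\notin\{1,2,3\}$. Let $(w,\vartheta)$ be determined by the other batches, with $\|w\|_C\le1$ and $\|w\|_1\le\Lambda$. Then, at level $k$,*
$$\big|w^\top g_l(\vartheta)-w^\top\Gamma(\gamma-\vartheta)-P_l[w^\top ZR]\big|\le\sqrt{k\alpha}\,\{o(1)+M[\vartheta-\gamma]\},\tag{16}$$
*and $|P_l[w^\top ZR]|\le M\sqrt{k\alpha}$. The constant $M$ does not depend on $\Lambda$.*

**Proof** The last bound is (11). The expression inside the absolute value in (16) equals $w^\top h+(P_l-\mathbb E)\zeta$, where
$$h=\mathbb E[U(\widetilde Y-U^\top\gamma)],\qquad\zeta=w^\top U(\widetilde Y-U^\top\vartheta)-w^\top ZR .$$
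In each case we choose $\gamma$, show that $w^\top h=o(\sqrt\alpha)$, and bound the fluctuation of $\zeta$.

*Logistic version: choice of $\gamma$.* Let $\varphi=\operatorname{sech}^2$. The vector $W-\Sigma_{\cdot j}W_j$ is independent of $(Y,Z_j)$, and its covariance with $t$ is $\mu-\mu_j\Sigma_{\cdot j}$. Gaussian integration by parts in this vector needs no smoothness of $e_j$. It gives
$$\begin{aligned}\mathbb E[Z\varphi(t)e_j]&=\mu\,\mathbb E[Y\varphi(t)e_j]+\Sigma_{\cdot j}\mathbb E[W_j\varphi(t)e_j]+(\mu-\mu_j\Sigma_{\cdot j})\mathbb E[\varphi'(t)e_j]\\&=c_jC_{\cdot j}+c_j'\mu,\qquad|c_j|+|c_j'|\lesssim\sqrt\alpha .\end{aligned}\tag{17}$$
Similarly, since $\mathbb E\varphi(t)=V$, we have $\mathbb E[Z\varphi(t)Z^\top x]=VCx+c'\mu$ with $|c'|\lesssim\|x\|_C$. Now $\mu=V_G(\Delta)C\theta$ and $\|\theta\|_1\lesssim\sqrt s$. Hence there is a scalar $c_0=O(\eta)$ such that
$$\mathbb E\big[Z\varphi(t)\{(\widehat\theta-\theta)^\top Z+\theta^\top e\}\big]=C\{V(\widehat\theta-\theta)+c_0\theta+\operatorname{diag}(c_j)\theta\}.\tag{18}$$
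Set $\gamma_j=(\widehat V-c_0-c_j)\theta_j$. Then (15) holds.

*Logistic version: bias.* Let $\widehat t=\widehat\theta^\top U$ and
$$\mathcal D:=\widetilde Y-U^\top\gamma-R_L=\tanh t-\tanh\widehat t+(\gamma^0-\gamma)^\top U .$$
Since $\mathbb E(R_L\mid X)=0$, we have $h=\mathbb E[U\mathcal D]$. Both $\widehat t-t$ and $\mathcal D$ have $L^2$ norm $O(\eta)$. Therefore $|\mathbb E[w^\top e\,\mathcal D]|\lesssim\Lambda\sqrt\alpha\,\eta=o(\sqrt\alpha)$.

It remains to bound $\mathbb E[w^\top Z\,\mathcal D]$. Taylor's formula gives
$$\mathcal D=-\varphi(t)\{(\widehat\theta-\theta)^\top Z+\theta^\top e\}+(\gamma^0-\gamma)^\top Z+\mathcal D',$$
$$|\mathcal D'|\le(\widehat t-t)^2+|(\widehat\theta-\theta)^\top e|+|(\gamma^0-\gamma)^\top e| .$$
By (3), $\mathbb E[|w^\top Z|e_j^2]\lesssim\alpha$, and hence $\mathbb E[|w^\top Z|(\widehat\theta^\top e)^2]\lesssim\|\widehat\theta\|_1^2\alpha\lesssim\eta^2$. Together with $\widehat t-t=(\widehat\theta-\theta)^\top Z+\widehat\theta^\top e$, Lemma 11 and (15), this gives $\mathbb E|w^\top Z\,\mathcal D'|\lesssim\eta^2$. By (18) and the choice of $\gamma$,
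$$\mathbb E[w^\top Z(\mathcal D-\mathcal D')]=(\widehat V-V)\,w^\top C(\widehat\theta-\theta)=O(\eta^2).$$
Finally, $\eta^2=o(\sqrt\alpha)$ because $s^2\alpha\to0$.

*Logistic version: fluctuation.* With $x=\gamma^0-\vartheta$,
$$\zeta=w^\top e\,(Y-\tanh\widehat t)+w^\top(UU^\top-ZZ^\top)x+w^\top Z\,Z^\top x+w^\top Z(\tanh t-\tanh\widehat t).$$
By (3) and Bernstein's inequality, we may include in $\mathcal E$ the bound $\|(P_l-\mathbb E)e(Y-\tanh\widehat t)\|_\infty\lesssim\alpha$. The first term then contributes $O(\Lambda\alpha)=o(\sqrt\alpha)$. By (10), the second contributes $O(\Lambda\alpha\sqrt s\,[x])=o(\sqrt\alpha)[x]$. The third is covered by (11) and the fourth by (12). Since $[x]\le[\vartheta-\gamma]+M\eta$, this proves (16).

*Linear version on $\mathcal P_K$: bias.* Take $\gamma=b$. If $\Sigma\preceq KI$ has unit diagonal, then
$$\mathbb E\prod_jF_j(W_j)\le\prod_j\{\mathbb EF_j(W_j)^K\}^{1/K}$$
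for all measurable $F_j\ge0$ (Chen et al., 2015, Theorem 1(i)). Apply this conditionally on $Y$ to $F_j=\exp\{x_j(e_j-\mathbb E[e_j\mid Y])\}$. Using (3), and also expanding to second order at $x=0$, we get
$$\|x^\top U\|_{\psi_2}\lesssim\|x\|_C+\sqrt\alpha\|x\|_1,\tag{19}$$
$$\mathbb E\operatorname{Var}(x^\top e\mid Y)\le K\sum_jx_j^2\operatorname{Var}(e_j).$$

Here $h=\mathbb E[eR_G]-\mathbb E[U\,b^\top e]$. We have $\mathbb E(Y\mid Z_j)=\tanh(\mu_jZ_j)$ and $\mathbb E(\theta^\top W\mid Y,Z_j)=\mu_jW_j$. Since $\|\mu\|_2^2\le K\rho^2$, Theorem 2 gives
$$\|\mathbb E[eY]\|_2^2+\|\mathbb E[eR_G]\|_2^2\lesssim\sum_j\mu_j^2\operatorname{Var}(e_j)=o_P(\alpha).$$
Also $b^\top\mathbb Ee=-(P_2-\mathbb E)b^\top U^0=O_P(m^{-1/2})=o_P(\sqrt\alpha)$, because $\operatorname{Var}(b^\top U^0)\lesssim1$. Using Theorem 2 again with weights $b_j^2$,
$$\mathbb E(b^\top e)^2=\mathbb E\operatorname{Var}(b^\top e\mid Y)+(b^\top\mathbb Ee)^2+(b^\top\mathbb E[eY])^2=o_P(\alpha).$$
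Both $\|w\|_2$ and $\|w\|_\Gamma$ are bounded. After shrinking $\mathcal E$, we therefore have $w^\top h=o(\sqrt\alpha)$ uniformly in $w$.

*Linear version on $\mathcal P_{\rm aff}$: bias.* In the notation of (4), take $\gamma_j=b_j/(1+c_j)$. Then (15) and (19) are immediate. Also $Y-U^\top\gamma=R_G+b^\top P_2Z$, so
$$w^\top h=(w^\top\mathbb EU)(b^\top P_2Z)=O(\Lambda\sqrt\alpha)\,O_P(m^{-1/2}),$$
which is $o(\sqrt\alpha)$ on $\mathcal E$.

*Linear version: fluctuation.* In both classes, write
$$\zeta=\{w^\top U(Y-U^\top\gamma)-w^\top ZR_G\}+w^\top U\,U^\top(\gamma-\vartheta).$$
By (19), the first term has bounded $\psi_1$ norm. Its $L^1$ norm is $O(\Lambda\sqrt\alpha+\eta)=o(1)$. The second term has $\psi_1$ norm $O([\vartheta-\gamma])$. Now apply (12) and (11). ∎

For the rest of this appendix, $\Lambda$ is a large constant multiple of $\sqrt s/\lambda_0$, which Lemma 12 allows. Let $\gamma^{(T)}$ be the $\Gamma$-orthogonal projection of $\gamma$ onto the vectors supported in $T$.

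**Lemma 13** *With probability tending to one, $\max_{|T|\le s}[\widehat\gamma^{(T)}-\gamma^{(T)}]\lesssim\eta$. For each $T$ and each $r$ determined by batches 1–3, at level $k$,*
$$|r^\top(\widehat\gamma^{(T)}-\gamma^{(T)})|\lesssim\|r\|_*\sqrt{k\alpha}.$$

**Proof** Restrict all vectors to $T$. Put $x_l=\vartheta_l-\gamma^{(T)}$, $B=I-\widehat\Gamma_{TT}^{-1}\Gamma_{TT}$ and $z_l=\{g_{l+3}(\vartheta_{l-1})-\Gamma(\gamma-\vartheta_{l-1})\}_T$. Then
$$x_l=Bx_{l-1}+\widehat\Gamma_{TT}^{-1}z_l,\qquad[x_0]\lesssim1 .$$
Since $\|Bx\|_{\widehat\Gamma}^2=(Bx)^\top(\widehat\Gamma-\Gamma)x$, inequality (13) gives $[Bx]\lesssim\eta[x]$.

For every $T$, apply Lemma 12 at level $s$ to a $1/2$-net of the $\widehat\Gamma$-unit sphere of $\mathbb R^T$ with at most $5^s$ points. This gives $[\widehat\Gamma_{TT}^{-1}z_l]\lesssim\eta(1+[x_{l-1}])$. By induction, $[x_l]\lesssim\eta$ for all $T$ and $1\le l\le J$. We add these bounds to $\mathcal E$.

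For the second claim, write
$$r^\top x_J=r^\top B^Jx_0+\sum_{l=1}^Jw_l^\top z_l,\qquad w_l=\widehat\Gamma_{TT}^{-1}(B^\top)^{J-l}r_T .$$
From $\|w_l\|_{\widehat\Gamma}^2=r^\top B^{J-l}w_l$ we get $[w_l]\lesssim\|r\|_*$. Each $w_l$ is determined by batches 1–3, so Lemma 12 bounds the sum by $M\|r\|_*\sqrt{k\alpha}$ at level $k$. The first term is $O(\|r\|_*\eta^J)$, and $\eta^{2J}\le\alpha(s^{1+\nu}\alpha)^{J-1}=o(\alpha)$. ∎

**Lemma 14** *Let $v\in\{0,\pm1\}^d$ have $k$ nonzero entries, and suppose that $\sqrt{k\alpha}/\lambda\to0$. On $\mathcal E$, a minimizer $w$ of (6) exists, and*
$$\|w\|_{\widehat\Gamma}\le(1+o(1))\sqrt{k/\lambda_{\min}(\Sigma)},\qquad\|w\|_1\lesssim k/\lambda,\qquad\|w\|_C=\|w\|_{\widehat\Gamma}+o(\sqrt k),$$
$$\|\Gamma w-v\|_*\lesssim\lambda\sqrt s+\eta\sqrt k+k\sqrt\alpha/\lambda .$$

**Proof** By (13), every $w$ satisfies
$$v^\top w\le\sqrt{k/\lambda_{\min}(\Sigma)}\,\|w\|_C\le(1+o(1))\sqrt{k/\lambda_{\min}(\Sigma)}\,\|w\|_{\widehat\Gamma}+\tfrac\lambda2\|w\|_1 .$$
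So the objective is coercive. At a minimizer, $\|w\|_{\widehat\Gamma}^2+\lambda\|w\|_1=v^\top w$, which gives the first two bounds. The other two follow from (13) and the optimality condition $\|\widehat\Gamma w-v\|_\infty\le\lambda$. ∎

**Proof of Theorem 4** We show that $S$ is accepted and that no other set of size at most $|S|$ is.

*Noise in the fine test.* Write $w_v=w(v,\lambda_0\sqrt{k/s})$ and $r_v=\Gamma w_v-v$. Lemma 14 gives $\|r_v\|_*\le(M\lambda_0+o(1))\sqrt k$.

By Lemma 1, Bernstein's inequality applies to $w_v^\top ZR$ with $\sigma^2=V\|w_v\|_C^2$ and $c\lesssim\|w_v\|_C$. There are at most $(2d)^k$ vectors $v$ with $k$ nonzero entries. Take $x=k\{\log(2d)+\log\log d\}$ and sum over $k$. With probability tending to one, every such $v$ with $k\le s$ satisfies
$$|P_0[w_v^\top ZR]|\le\widehat V^{1/2}\|w_v\|_{\widehat\Gamma}\sqrt{2k\log d/N}+o(k\sqrt\alpha).\tag{20}$$
For $A\subseteq S$, let $v_A$ equal $\operatorname{sign}(\theta)$ on $A$ and zero elsewhere. There are at most $s^k$ such vectors with $|A|=k$. Taking $x=k(\log s+\log\log d)$, we get for all $v=v_A$
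$$|P_0[w_v^\top ZR]|\le\widehat V^{1/2}\|w_v\|_{\widehat\Gamma}\sqrt{2k\log s/N}+o(k\sqrt\alpha).\tag{21}$$

*The set $S$ is accepted.* By (15), $\gamma^{(S)}=\gamma$. For each $A$, the vectors in (7) form a $k$-dimensional space. Apply Lemma 12, and Lemma 13 with $r=\Gamma w$, to a $1/2$-net of its unit sphere. This involves at most $(5d)^k$ vectors at level $k$, and proves (7) for large $M_2$.

For $v$ supported outside $S$, the same two lemmas give
$$w_v^\top g=P_0[w_v^\top ZR]-r_v^\top(\widehat\gamma^{(S)}-\gamma)+o(k\sqrt\alpha)\le P_0[w_v^\top ZR]+(M\lambda_0+o(1))k\sqrt\alpha .$$
Recall that $\alpha\asymp\log d/N$. For small $\lambda_0$, inequality (20) therefore implies (8).

*Other sets are rejected.* Let $T\ne S$ with $|T|\le|S|$. Put $A=S\setminus T$ and $k=|A|\ge1$. Since $|T\setminus S|\le k$, there are at most $s^k(d+1)^k$ such sets for each $k$. So the level $k$ bounds below hold for all of them at once. Suppose that $T$ is accepted.

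Let $u=\gamma-\gamma^{(T)}$. It is supported in $T\cup A$ and satisfies $(\Gamma u)_T=0$. Subtract from $u$ its $\widehat\Gamma$-orthogonal projection onto $\mathbb R^T$, and call the result $w$. Then $w$ is eligible in (7), $\|w\|_{\widehat\Gamma}\le\|u\|_{\widehat\Gamma}$, and $w^\top\Gamma u=\|u\|_\Gamma^2$. Lemmas 12 and 13 give
$$w^\top g\ge\|u\|_\Gamma^2-M\sqrt{k\alpha}\,[u].$$
Thus (7) forces $[u]\lesssim\sqrt{k\alpha}$. In particular, $[\widehat\gamma^{(T)}-\gamma]\lesssim\eta$.

Now take $v=v_A$. Since $v^\top\widehat\gamma^{(T)}=0$,
$$w_v^\top\Gamma(\gamma-\widehat\gamma^{(T)})=v^\top\gamma+r_v^\top u-r_v^\top(\widehat\gamma^{(T)}-\gamma^{(T)}).$$
By (15), (16) and Lemma 13,
$$w_v^\top g\ge(1-o(1))\,kV\beta_{\min}/2+P_0[w_v^\top ZR]-(M\lambda_0+o(1))k\sqrt\alpha .$$
Combine this with (8), (21) and Lemma 14. For small $\lambda_0$ we obtain
$$(1-o(1))\frac{V\beta_{\min}}2\le\sqrt{\frac{2V}{N\lambda_{\min}(\Sigma)}}\big(\sqrt{\log d}+\sqrt{\log s}\big)+2\omega\sqrt{\frac{2\log d}N}.\tag{22}$$
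We have $\lambda_{\min}(\Sigma)\le1$, $\lambda_{\min}(\Sigma)\beta_{\min}^2\ge a^2$ and $V\ge V(D)$, where $V(D)$ is the value of $V$ at $\Delta=D$. By (2) and the assumed sample size, (22) implies
$$(1-o(1))\sqrt{(1-\omega)(1+\epsilon)}\le1+2\omega V(D)^{-1/2}.$$
This is false for large $n$ if $\omega$ was chosen small enough in terms of $\epsilon$ and $D$. Hence $\widehat S=S$ with probability tending to one. ∎

## Appendix C. Proof of Theorem 5

Let $q=\lfloor s/2\rfloor$. Draw $A$ uniformly among the $q$-subsets of the *candidates* $\{q+1,\dots,d\}$. Fix $\rho_0<D/2$ close to $D/2$, and let $\delta=(1+\epsilon')a/2$ with $\epsilon'>0$ small. Note that $s\delta^2\to0$. Below, $\xi_0,\xi_1,\dots$ are independent standard normal variables, independent of $Y$.

For each part we construct laws indexed by $A$, in which $A$ is the set of relevant candidates. We reveal to the selector a variable $B$ whose law does not depend on $A$. Given $B$, the candidate features are independent, with law $Q_1$ on $A$ and $Q_0$ off $A$. With $\ell=\log(dQ_1/dQ_0)$, we will check that for each fixed real $z$,
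$$\log\mathbb E_{Q_0}e^{z\ell}=\tfrac12z(z-1)\delta^2I(B)+o(\delta^2)\{1+I(B)\},\tag{23}$$
where $I(B)\ge0$ has a fixed law with finite mean $\mathcal I>0$.

**The copula construction.** Let $\sigma=\sqrt\kappa$ and $\Sigma=(1-\kappa)\mathbf 1\mathbf 1^\top+\kappa I$. Set
$$\theta_1=\rho_0-\delta/\sigma,\qquad\theta_j=-\delta/\sigma\ \ (2\le j\le q),\qquad\theta_j=\delta/\sigma\ \ (j\in A),$$
and $\theta_j=0$ otherwise. Then $\sum_j\theta_j=\rho_0$, so $\mu=\Sigma\theta=\rho_1\mathbf 1+\kappa\theta$ with $\rho_1=(1-\kappa)\rho_0$. Also $|S|=2q$, $\theta^\top\Sigma\theta\to\rho_0^2$, and eventually $\lambda_{\min}(\Sigma)\beta_{\min}^2=4\delta^2$. These parameters are therefore allowed in $\mathcal P$.

Represent the latent vector as
$$Z_j=F+\sigma\xi_j+\kappa\theta_jY,\qquad F=\rho_1Y+\sqrt{1-\kappa}\,\xi_0 .$$
Let $\chi(x)=\tanh(\rho_1x)$. Take $f_j(x)=x+\sigma\delta\chi(x)$ for $j\in A$, and $f_j(x)=x$ otherwise. Reveal $B=(Y,F,X_1,\dots,X_q)$.

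With $\xi=(x-F)/\sigma$, which is standard normal under $Q_0$,
$$\ell(x)=\delta\xi\{Y-\chi(x)\}-\tfrac12\delta^2\{Y-\chi(x)\}^2+\log\{1+\sigma\delta\chi'(x)\}.$$
Put $G(\xi)=Y-\chi(F+\sigma\xi)$. Then $\ell=\delta\{\xi G(\xi)-G'(\xi)\}+O(\delta^2)$, uniformly in $x$ and $B$. Since $\mathbb E_{Q_0}e^\ell=1$,
$$\mathbb E_{Q_0}e^{z\ell}-1=\mathbb E_{Q_0}\{e^{z\ell}-1-z(e^\ell-1)\}=\tfrac12z(z-1)\mathbb E_{Q_0}\ell^2+O(\delta^3).$$
Gaussian integration by parts gives $\mathbb E_{Q_0}(\xi G-G')^2=\mathbb E_{Q_0}(G^2+G'^2)$. This proves (23) with $I(B)=\mathbb E_{Q_0}(G^2+G'^2)$.

Given $Y$, the variable $F+\sigma\xi$ is $\mathcal N(\rho_1Y,1)$. Averaging over $B$ therefore gives $\mathbb EG^2=V_L(2\rho_1)$ and $\mathbb EG'^2\le\kappa\rho_1^2V_L(2\rho_1)$. By Lemma 1, $V_L(2\rho_1)\le e^{\rho_0^2-\rho_1^2}V_L(2\rho_0)$. Hence
$$\mathcal I\le e^{3\kappa\rho_0^2}V_L(2\rho_0)\le e^{\kappa D^2}V_L(2\rho_0).\tag{24}$$

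**The Gaussian construction.** Let every $f_j$ be the identity. Put $b_0=\rho_0/(1+\rho_0^2)$ and $\varsigma^2=1-\delta^2b_0^2$. Define
$$Z_1=\rho_0Y+\xi_1,\qquad R=Y-b_0Z_1,\qquad Z_j=\varsigma\xi_j+\delta R\ \ (j\in A),$$
and $Z_j=\xi_j$ otherwise. This is a law of the form (1), and $\|\Sigma-I\|_{\rm op}\lesssim\sqrt s\,\delta\to0$. The terms of the log density that are linear in $Y$ show that $\theta_1=\rho_0+q\delta^2b_0/\varsigma^2$, that $\theta_j=\delta/\varsigma^2$ on $A$, and that $\theta_j=0$ otherwise. So the law eventually belongs to $\mathcal P_K\cap\mathcal P_{\rm aff}$.

Reveal $B=(Y,Z_1,\dots,Z_q)$. Then $Q_0=\mathcal N(0,1)$ and $Q_1=\mathcal N(\delta R,\varsigma^2)$, so
$$\log\mathbb E_{Q_0}e^{z\ell}=\frac{z(z-1)\delta^2R^2}{2\{z+(1-z)\varsigma^2\}}+O(\delta^4).$$
This is (23), with
$$\mathcal I=\mathbb ER^2=V_G(2\rho_0).\tag{25}$$

**Failure of the Bayes selector.** Let $H=n\delta^2\mathcal I$. By (24) or (25), we can choose $\rho_0$ and $\epsilon'$ so that
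$$H\le2(1-\epsilon/2)(\sqrt{\log d}+\sqrt{\log s})^2 .$$
More data can only help, so we may increase $n$ until the two sides are asymptotically equal. It suffices to prove failure along a further subsequence of any given subsequence. We may thus assume that $\sqrt{\log s/\log d}\to\iota\in[0,1]$.

Let $L_j$ be the sum of $\ell$ over the $n$ observations of candidate $j$, and condition on $B_1,\dots,B_n$. By (23) and the law of large numbers,
$$H^{-1}\log\mathbb E_{Q_0}e^{zL_j}\to z(z-1)/2$$
in probability. Along a subsequence, this holds almost surely for all rational $z$, and then for all $z$ by convexity. Under $Q_1$ the limit is $z(z+1)/2$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $L_j/H$ obeys a large deviation principle with speed $H$. The rate function is $(x+1/2)^2/2$ under $Q_0$ and $(x-1/2)^2/2$ under $Q_1$.

Choose $x$ with
$$\frac1{1+\iota}<x+\frac12<\frac1{(1+\iota)\sqrt{1-\epsilon/2}}.$$
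Then $Q_0(L_j>xH)\ge d^{-1+c}$ eventually, for some $c>0$. At least $d/2$ candidates lie outside $A$. By conditional independence, one of them has $L_j>xH$ with probability tending to one.

If $x>1/2$, then $Q_1(L_j<xH)\to1$. Otherwise $\iota>0$ and $0\le1/2-x<\iota/(1+\iota)$, so $Q_1(L_j<xH)\ge s^{-1+c}$ for some $c>0$, and $s\to\infty$. In both cases, some $j\in A$ has $L_j<xH$ with probability tending to one.

The posterior probability of a set $A'$ is proportional to $\exp\sum_{j\in A'}L_j$. Swapping the two indices just found strictly increases it. So, with probability tending to one, the true $A$ is not a posterior mode. The Bayes error tends to one, and it is a lower bound for the minimax error. ∎

## Appendix D. Proofs of Theorem 8 and Proposition 10

**Proof of Theorem 8** Apply Lemma 14 with $k=1$ and $\lambda=\lambda_0/s$. Apply Lemma 12 with $\Lambda$ a constant multiple of $s/\lambda_0$, which is allowed because $s\eta=(s^3\alpha)^{1/2}\to0$. Since $[\gamma^0-\gamma]\lesssim\eta$, we get, simultaneously for all $j$,
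$$\big|\widetilde\gamma_j-\gamma_j-P_0[w_j^\top ZR]\big|\le M\eta\Big(\frac{\lambda_0}{\sqrt s}+\eta+\frac{s\sqrt\alpha}{\lambda_0}\Big)+o(\sqrt\alpha)=(M\lambda_0+o(1))\sqrt\alpha .$$
The bounds (20) and (21) hold for the $w_j$ with $k=1$, by the same proof. For small $\lambda_0$, (20) shows that no $j\notin S$ is selected. If some $j\in S$ were missed, then (22) would hold, and we showed that this is impossible. The sup-norm bound follows from the display, (20) and (15), with $c=\bar c/2$. ∎

**Proof of Proposition 10** The bounds (3), (10) and (14) use only $\|\mu\|_\infty\le D/2$ and $\|b\|_C\le1$, so they still hold. With Bernstein's inequality for $Z_jZ_{j'}$, they give
$$\|\widehat\Gamma-C\|_{\max}\lesssim\sqrt\alpha,\qquad\|P_3Ue^\top-\mathbb EZe^\top\|_{\max}\lesssim\alpha .$$
Since $\lambda_{\min}(C_{SS})\ge1/D_{\max}$, we have $\|b\|_2\lesssim1$ and $\|b\|_1\lesssim\sqrt s$.

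Use (17) with $\varphi\equiv1$, together with $\mu=Cb$. This gives $\mathbb E[Ze^\top b]=Cx$, where $x_j=(c_0+c_j)b_j$, $|c_0|\lesssim\sqrt{s\alpha}$ and $|c_j|\lesssim\sqrt\alpha$. Put $\gamma=b-x$ and
$$z=P_3[U(Y-U^\top\gamma)]=P_3[UR_G]-P_3[Ue^\top]b+\widehat\Gamma x .$$
Then $\|z\|_\infty\lesssim\sqrt\alpha+\alpha\|b\|_1+\sqrt\alpha\|x\|_1\lesssim\sqrt\alpha$. Because $s\sqrt\alpha\to0$, we also have, eventually,
$$\|\widehat\Gamma_{SS}^{-1}\|_\infty\le2D_{\max},\qquad\|\widehat\Gamma_{S^cS}\widehat\Gamma_{SS}^{-1}\|_\infty\le(1+\psi)/2 .$$

We finish with the primal-dual witness argument of Wainwright (2009). Let $\lambda=M_1\sqrt\alpha$. The lasso restricted to $S$ equals $\gamma_S+\widehat\Gamma_{SS}^{-1}(z_S-\lambda v)$ for some $\|v\|_\infty\le1$. Outside $S$, the gradient of the loss at this point has sup-norm at most $2\|z\|_\infty+\lambda(1+\psi)/2$. This is less than $\lambda$ for large $M_1$, so the point is the unique solution of (5). Thus $\widehat b_{S^c}=0$ and $\|\widehat b-(1-c_0)b\|_\infty\lesssim\sqrt\alpha$, which proves the claim. ∎

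## References

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

D. R. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth, 1982.

C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov. Variable selection with Hamming loss. *Annals of Statistics*, 46, 2018.

T. T. Cai and L. Zhang. A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Annals of Statistics*, 49, 2021.

W.-K. Chen, N. Dafnis and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280, 2015.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, 2018.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

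B. Efron. The efficiency of logistic regression compared to normal discriminant analysis. *Journal of the American Statistical Association*, 70, 1975.

F. Han, T. Zhao and H. Liu. CODA: High dimensional copula discriminant analysis. *Journal of Machine Learning Research*, 14:629–671, 2013.

A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15, 2014.

B. Jiang and C. Leng. High dimensional discrimination analysis via a semiparametric model. *Statistics & Probability Letters*, 110:103–110, 2016.

M. Kolar and H. Liu. Optimal feature selection in high-dimensional discriminant analysis. *IEEE Transactions on Information Theory*, 61, 2015.

C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer, 2017. Theorem numbering as in arXiv:1603.00897.

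Y. Lin and Y. Jeon. Discriminant analysis through a semiparametric model. *Biometrika*, 90:379–392, 2003.

Q. Mai and H. Zou. Sparse semiparametric discriminant analysis. *Journal of Multivariate Analysis*, 135, 2015.

W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso). *IEEE Transactions on Information Theory*, 55:2183–2202, 2009.

C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76, 2014.

L. Zhang, B. Wang, L. Wang, W. Zhou and H. Zou. A latent semiparametric mixture model for robust heterogeneity learning in high dimensions. arXiv:2611.15827, 2026.

T. Zhao. Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003, 2026.
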